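\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1).}}
\newcommand{\done}{\hfill$\blacksquare$}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\Sx}{\mathcal{S}_\rho}
\newcommand{\NE}{\mathcal{NE}_\rho}

\begin{document}

\title{Stratified Populations on a Network: The Exact Threshold for a
Unique Nash Equilibrium and Sharp Steady State Bounds for Path
Correlated Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a stratified population on a network, Mandal and Tallapragada gave a
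sufficient condition for a unique Nash equilibrium, and upper and lower
bounds on the steady state social utility of three dynamics. We
strengthen all three results. The equilibrium is unique if and only if
the mass of the population is at least an explicit threshold. We then
determine, on every network and up to closure, the steady states that
Nash convergent path correlated dynamics can reach from a given initial
state. These dynamics extend strongly positively correlated ones by
allowing moves of several hops. The resulting utility bounds are sharp
for this class and valid for the three earlier dynamics. On the same
reduced graph they are never worse than the earlier bounds, and they can
be arbitrarily better. Under a shortcut condition on the network they are
sharp for strongly positively correlated dynamics too, while on general
networks the sharp upper bound for that smaller class is NP-hard to
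compute. Our upper bound is a convex program of polynomial size. Our
lower bound is NP-hard to compute, but has a fully polynomial additive
approximation scheme on the unreduced graph.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} agents can switch only between neighboring
choices, a strictly concave population game may have a continuum of Nash
equilibria, with very different social utilities. A planner who knows the
initial state, but not how quickly agents revise their choices, needs to
know which of these equilibria can occur. In this paper we decide when
there is only one equilibrium, and we describe the possible outcomes when
there are many.

\subsection{Literature Survey}

Population games are treated in \cite{San}, and dynamics constrained by a
graph of choices in \cite{BOQ}. Mandal and Tallapragada \cite{MT1}
introduced the stratified model along with stratified Smith dynamics
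(SSD), nodal best response dynamics (NBRD) and network restricted payoff
maximization (NRPM). Their sequel \cite{MT2} is the closest work to ours.
It proves uniqueness of the equilibrium on graphs called quasi-concave
hills. On general graphs it deletes arcs that cannot carry flow, and then
bounds the steady state social utility by a convex program and a concave
minimization. It leaves open how to refine the bounds and when they
coincide. A later journal version states its results for a wider class of
positively correlated dynamics. Our comparisons refer to the arXiv
version.

Several of our tools come from other areas. Equilibria are floodings of a
node weighted graph in the sense of \cite{Mey}, and our tree of hills is
a form of the merge tree used for flow routing on terrains \cite{LSAA}.
The $\ell_1$ distance is a standard Lyapunov function for monotone flow
networks \cite{CLS,MCF}. We use it for dynamics that need not be
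monotone. Optimizing over all orders of downhill transfers is the subject
of the water transport problem \cite{HH,Vil}, which concerns the level at
one node among identical tanks and is NP-hard.

\subsection{Contribution}

First, we replace the sufficient condition of \cite{MT2} by a necessary
and sufficient one (Theorem~\ref{th:unique}). Quasi-concave hills turn
out to be exactly the graphs whose threshold mass is zero.

Second, we track where each \emph{stratum} of the initial population can
go. This gives a transportation polytope, and every steady state of SSD,
NBRD, NRPM or a Nash convergent path correlated dynamics is an
equilibrium in it. Our main result is the converse: every equilibrium in
the polytope is a limit of such steady states (Theorem~\ref{th:set}).
This yields bounds that are sharp for the class and, on the reduced graph
of \cite{MT2}, at least as tight as the bounds given there
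(Theorem~\ref{th:bounds}). Sharpness always refers to a class of
dynamics. We do not claim that SSD, NBRD or NRPM attains the bounds.

Third, on the unreduced graph we give an exact test for the two bounds to
coincide and an approximation scheme for the lower bound
(Theorem~\ref{th:compute}). Two hardness results show the limits of
efficient computation (Theorem~\ref{th:hard}).

\subsection{Organization}

Section~\ref{sec:pre} recalls the model. Section~\ref{sec:unique} settles
uniqueness, and Section~\ref{sec:bounds} treats steady states and their
utilities. Appendix~\ref{app:ex} has examples and
Appendix~\ref{app:proofs} has the proofs.

\subsection{Notation and Definitions}

We write $[s]_+=\max\{s,0\}$, $x(W)=\sum_{i\in W}x_i$, and $e_i$ for the
$i$th unit vector. Norms and distances are in $\ell_1$. The subgraph of
$\G$ induced by $W$ is $\G[W]$. A path has distinct nodes and may consist
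of one node. Paths in an arc set are directed.

\section{Preliminaries}\label{sec:pre}

Let $\G$ be a connected undirected graph on a set $\V$ of $n$ nodes, and
let $\A$ contain both orientations of each edge. A population of mass
$\rho>0$ has its state in $\Sx=\{x\ge0 : x(\V)=\rho\}$. Node $i$ has a
strictly concave, twice continuously differentiable cumulative payoff
$p_i$ on $[0,\rho]$, with $p_i(0)=0$. Its stratum $s\in(0,x_i]$ earns
$u_i(s)=p_i'(s)$, and the social utility is $U(x)=\sum_ip_i(x_i)$.

We extend $u_i$ beyond $\rho$ linearly with slope $-1$, which does not
affect the game, and put
\begin{align*}
&a_i=u_i(0),\qquad \V_\lambda=\{i: a_i>\lambda\},\\
&g_i(\lambda)=u_i^{-1}(\min\{\lambda,a_i\}),\qquad
L=\max_{i}\max_{[0,\rho]}|u_i| .
\end{align*}
Thus $g_i(\lambda)$ is the mass that fills node $i$ down to payoff
$\lambda$. A vector $y\ge0$ is a Nash equilibrium if
$u_i(y_i)\ge u_j(y_j)$ for every $(i,j)\in\A$ with $y_i>0$. The compact
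set of equilibria in $\Sx$ is $\NE$.

A \emph{flow balanced dynamics} has the form
\[
\dot x_i=\sum_{j:(i,j)\in\A}\big(\delta_{ji}(x)-\delta_{ij}(x)\big),
\]
where $\delta_{ij}\ge0$, and $\delta_{ij}=0$ if $x_i=0$. Trajectories are
absolutely continuous solutions. The dynamics is \emph{Nash convergent}
if all its trajectories in $\Sx$ approach $\NE$. It is \emph{strongly
positively correlated} (SPC) if $\delta_{ij}(x)>0$ implies
$u_j(x_j)>u_i(x_i)$.

We need only the following facts from \cite{MT1}, collected in
\cite[Sec.~II]{MT2}. SSD, NBRD and NRPM are Nash convergent, and the
first two are SPC. Under NRPM, $\dot x=z-x$, where $z\in\Sx$ maximizes
$U$ over the states obtained when each node divides its mass among itself
and its neighbors. The flow $\delta_{ij}$ is the amount that $i$ gives to
$j$, and
\begin{equation}\label{eq:nrpm}
\delta_{ij}>0\ \Longrightarrow\ z_j>0\ \text{ and }\ u_j(z_j)\ge u_i(z_i).
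\end{equation}

\subsection{Problem Setup}

We ask when $\NE$ is a singleton. When it is not, we fix $x^0\in\Sx$ and
ask which \emph{steady states} $\bar x=\lim_{t\to\infty}x(t)$, and which
values $U(\bar x)$, are possible from $x(0)=x^0$. Existence of the limit
is part of what we prove.

\section{Unique Nash Equilibrium}\label{sec:unique}

We begin with the familiar description of a flooding by its lakes
\cite{Mey}, restated for the game.

\begin{lemma}\label{lem:lake}\thmtitle{Structure of equilibria}
A vector $y\ge0$ is a Nash equilibrium if and only if the following holds
for every $i$ with $y_i>0$. With $\mu=u_i(y_i)$, we have $y_k=g_k(\mu)$
throughout the component of $\G[\V_\mu]$ that contains $i$.
\end{lemma}

\begin{definition}\thmtitle{Critical mass}
Let $\lambda^*$ be the smallest $\lambda$ for which $\G[\V_\lambda]$ has
at least two components, and let $\rho^*=\sum_ig_i(\lambda^*)$. If there
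is no such $\lambda$, let $\rho^*=0$.
\end{definition}

The level $\lambda^*$ is one of the $a_i$, so $n$ connectivity tests find
it. Following \cite{MT2}, $\G$ is a \emph{quasi-concave hill} (QCH) if
any two nodes are joined by a path along which the $a_i$ form a
quasi-concave sequence.

\begin{theorem}\label{th:unique}\thmtitle{Exact condition for uniqueness}
If $\rho\ge\rho^*$, then $\NE$ consists of the maximizer of $U$ on $\Sx$
alone. If $0<\rho<\rho^*$, then $\NE$ is uncountable. Moreover,
$\rho^*=0$ if and only if $\G$ is a QCH.
\end{theorem}

The uniqueness theorem of \cite{MT2} is therefore the case $\rho^*=0$.
Both results of this section are proved in Appendix~\ref{app:unique}.

\section{Bounds on the Steady State Social Utility}\label{sec:bounds}

We work with an arc set that may have been pruned by the rule of
\cite{MT2}.

\begin{definition}\thmtitle{Reduction}
Given an arc set, let $\theta_i$ be the total initial mass of the nodes
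from which $i$ can be reached. A \emph{reduction} is a set $\F$ obtained
from $\A$ by zero or more deletions, each of an arc $(i,j)$ such that
$\theta_i=0$ or $u_i(\theta_i)\ge a_j$ for the current arc set.
\end{definition}

The set $\A$ is a reduction. So is the arc set of the \emph{initial
condition reduced graph} (ICRG) of \cite{MT2}, where deletions continue
for as long as possible. From now on $\F$ is a fixed reduction.

\begin{definition}\thmtitle{Path correlated dynamics}
A path $(k_0,\dots,k_r)$ with $r\ge1$ is \emph{improving} at $x$ if
$x_{k_0}>0$ and
\[
u_{k_l}(x_{k_l})>u_{k_0}(x_{k_0}),\qquad l=1,\dots,r .
\]
A flow balanced dynamics is \emph{path correlated} if, at each state, its
flow is a nonnegative combination of unit flows along improving paths,
each of which is a single arc of $\A$ or lies in $\F$. The class $\D$
consists of NRPM and all Nash convergent path correlated dynamics.
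\end{definition}

An agent may thus pass through several nodes in one revision, provided
each offers more than the agent now earns. SPC dynamics are those that
use single arcs only, so $\D$ contains SSD and NBRD.

\begin{lemma}\label{lem:red}\thmtitle{Deleted arcs carry no flow}
Along a trajectory from $x^0$ of a dynamics in $\D$, only arcs of $\F$
carry flow.
\end{lemma}

The proof follows the argument of \cite{MT2}. It is given in
Appendix~\ref{app:bounds} with the other proofs for this section.

\subsection{The Set of Steady States}

Call a vector $v\ge0$, of any total mass, a \emph{barrier} if
$u_i(v_i)\ge u_j(v_j)$ for every $(i,j)\in\F$ with $v_i>0$. Every Nash
equilibrium is a barrier. The mass trapped by $v$ is
\[
\Phi_v(x)=\sum_i\min\{x_i,v_i\}.
\]

\begin{lemma}\label{lem:mono}\thmtitle{Trapped mass never decreases}
Let $v$ be a barrier. Then $\Phi_v(x(t))$ is nondecreasing, and
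$\|x(t)-v\|$ is nonincreasing, along any trajectory whose flow is a
nonnegative combination of improving paths in $\F$. The same holds along
any trajectory of NRPM that uses only arcs of $\F$.
\end{lemma}

For $\lambda<a_i$, let $R_i(\lambda)$ be the set of nodes reachable from
$i$ by a path in $\F$ with all nodes in $\V_\lambda$. The \emph{range} of
stratum $s$ of node $i$ is $R_i(u_i(s))$. It contains $i$ and grows with
$s$. Strata with equal range partition $(0,x_i]$ into at most $n$
intervals of the form $(s',s'']$, which we call \emph{layers}. The mass
of a layer is its length. The \emph{top layer} is the one containing
$x_i$.

\begin{definition}\thmtitle{Plans}
A \emph{plan} from $x$ to $y$ divides the mass of each layer of $x$ among
the nodes of its range, so that each node $j$ receives $y_j$ in total.
Let $\Pol(x)$ be the polytope of all $y$ for which a plan exists, and let
\[
\K=\Pol(x^0)\cap\NE .
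\]
\end{definition}

\begin{lemma}\label{lem:hall}\thmtitle{Plans and barriers}
For each $W\subseteq\V$ there is a barrier $v^W$, vanishing outside $W$,
such that for all $x,y\in\Sx$,
\begin{equation}\label{eq:hall}
y\in\Pol(x)\iff y(W)\ge\Phi_{v^W}(x)\ \ \forall\,W\subseteq\V .
\end{equation}
In particular, $y\in\Pol(x)$ if $\Phi_v(y)\ge\Phi_v(x)$ for every barrier
$v$.
\end{lemma}

These lemmas confine steady states to $\K$. The converse requires more,
since carrying out part of a plan changes the payoffs and could block the
rest. The next lemma shows that some move is always safe. We call $\F$
\emph{shortcut closed} if $(i,j)\in\F$ whenever $i\ne j$,
$(i,k),(k,j)\in\F$ and $a_k\ge\min\{a_i,a_j\}$.

\begin{lemma}\label{lem:move}\thmtitle{A safe move exists}
Let $x\in\Sx$ and $y\in\Pol(x)\cap\NE$, with $y\neq x$. Then some path
$(k_0,\dots,k_r)$ in $\F$ is improving at $x$ and satisfies
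$y\in\Pol(x+\varepsilon(e_{k_r}-e_{k_0}))$ for all small $\varepsilon>0$.
If $\F$ is shortcut closed, we can take $r=1$.
\end{lemma}

\begin{theorem}\label{th:set}\thmtitle{The set of steady states}
Let $\F$ be any reduction for $x^0\in\Sx$.
\begin{enumerate}
\item[(a)] Every trajectory from $x^0$ of a dynamics in $\D$ converges to
a point of $\K$.
\item[(b)] The steady states from $x^0$ of Lipschitz, Nash convergent,
path correlated dynamics are dense in $\K$.
\item[(c)] If $\F$ is shortcut closed, the steady states from $x^0$ of
Lipschitz, Nash convergent SPC dynamics are already dense in $\K$.
\end{enumerate}
\end{theorem}

\subsection{Upper and Lower Bounds}

Define $U^+=\max_{\K}U$ and $U^-=\min_{\K}U$.

We recall the bounds of \cite{MT2}, for which $\rho=1$. The upper bound
$U_{\max}$ maximizes $U$ over all redistributions of $x^0$ along paths of
the ICRG. For the lower bound $U_{\min}$, the ICRG is split into pieces
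that are QCHs when directions are ignored. Mass is redistributed among
the pieces along paths of the quotient graph, each piece is credited with
the largest utility possible for its mass, and the total is minimized. A
node $i$ is marked as eventually empty if the ICRG contains some arc
$(i,j)$ but not $(j,i)$. The mass of a piece with marked nodes is capped
by $\sum g_k(\hat a)$, where $k$ runs over its unmarked nodes and
$\hat a$ is the largest $a_i$ among its marked nodes. Here we read the
$u_k^{-1}$ of \cite{MT2} as $g_k$.

\begin{theorem}\label{th:bounds}\thmtitle{Bounds on steady state social
utility}
Let $\F$ be any reduction for $x^0\in\Sx$.
\begin{enumerate}
\item[(a)] Every dynamics in $\D$, including SSD, NBRD and NRPM,
satisfies $U^-\le U(\bar x)\le U^+$.
\item[(b)] Every value in $(U^-,U^+)$ equals $U(\bar x)$ for some
dynamics in $\D$, which can be taken SPC if $\F$ is shortcut closed.
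\item[(c)] $U^+=\max\{U(y):y\in\Pol(x^0)\}$, which is a convex program in
at most $n^3$ plan variables.
\item[(d)] $U^+-U^-\le2L\operatorname{dist}(x^0,\NE)$.
\item[(e)] If $\rho=1$ and $\F$ is the arc set of the ICRG, then
\[
U_{\min}\le U^-\le U^+\le U_{\max}.
\]
\end{enumerate}
\end{theorem}

In Appendix~\ref{app:ex} we give five-node instances in which
$U^-=U^+=5/8$, while $U_{\min}\le1/H$ and $U_{\max}\ge H$ for arbitrarily
large $H$.

\subsection{Computing the Lower Bound}

For $\F=\A$ the set $\K$ has an explicit recursive form. A \emph{hill} is
the node set of a component of some $\G[\V_\lambda]$. Any two hills are
nested or disjoint. For a hill $B$ let $\alpha_B=\min_{i\in B}a_i$. Its
\emph{children} are the components of $\G[B\cap\V_{\alpha_B}]$. The hills
thus form a tree with root $\V$ and at most $n$ vertices.

For $B\ne\V$, let $\sigma_B$ be the largest $a_k$ over nodes $k\notin B$
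adjacent to $B$. Then $\sigma_C=\alpha_B$ for each child $C$ of $B$.
Define the capacity and the initially trapped mass of $B$ by
\[
c_B=\sum_{i\in B}g_i(\sigma_B),\qquad
m_B=\sum_{i\in B}\min\{x_i^0,g_i(\sigma_B)\},
\]
with $c_\V=\infty$ and $m_\V=\rho$. Let $d_B=\sum_Cc_C$. Here and below,
$C$ runs over the children of $B$.

\begin{lemma}\label{lem:tree}\thmtitle{Recursive form of $\K$}
For $m_B\le t\le c_B$ define $\K_B(t)\subset\mathbb{R}^B$ as follows. If
$t\ge d_B$, its only element is the maximizer of utility among
distributions of mass $t$ on $B$. If $t<d_B$, it consists of the vectors
that vanish outside the children and lie in $\K_C(t_C)$ on each child,
for some numbers satisfying
\begin{equation}\label{eq:box}
m_C\le t_C\le c_C,\qquad \textstyle\sum_Ct_C=t .
\end{equation}
These sets are nonempty, and $\K=\K_\V(\rho)$ if $\F=\A$.
\end{lemma}

Let $f_B(t)$ be the largest utility of mass $t$ on $B$. Evaluating it
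requires solving the scalar equation $\sum_{i\in B}g_i(\mu)=t$.

\begin{theorem}\label{th:compute}\thmtitle{Coincidence and approximation
on the unreduced graph}
Let $\F=\A$.
\begin{enumerate}
\item[(a)] $U^-=U^+$ if and only if $(\V,\rho)$ passes the following
test. A pair $(B,t)$ with $t\ge d_B$ passes. A pair with $t<d_B$ passes
if and only if \eqref{eq:box} has a unique solution and every $(C,t_C)$
passes. The solution is unique exactly when $t=\sum_Cm_C$ or at most one
child has $m_C<c_C$. If $(\V,\rho)$ passes, Lemma~\ref{lem:tree} gives
the common steady state of all dynamics in $\D$.
\item[(b)] Given the hills, the numbers $m_B,c_B,L$, and
$0<\varepsilon\le L\rho$, a number in $[U^--\varepsilon,U^-]$ can be
computed with $O(n^3(L\rho/\varepsilon)^2)$ arithmetic operations and
$O(n^2L\rho/\varepsilon)$ evaluations of the functions $f_B$.
\end{enumerate}
\end{theorem}

\begin{remark}\thmtitle{Optimality for SPC dynamics}
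Suppose $i$ and $j$ have a common neighbor $k$ with
$a_k\ge\min\{a_i,a_j\}$. Adding the edge $\{i,j\}$ changes no hill,
because any $\V_\lambda$ containing $i$ and $j$ contains $k$. Repeating
this gives a shortcut closed graph which, by Lemma~\ref{lem:tree}, has
the same $\K$ for $\F=\A$. By Theorem~\ref{th:set}(c), no bound for Nash
convergent SPC dynamics that uses the edges only through the hills can
improve on $U^-$ or $U^+$.
\end{remark}

\begin{theorem}\label{th:hard}\thmtitle{Limits of efficient computation}
For quadratic payoffs and rational data, it is NP-hard to compare either
of the following with a given number:
\begin{enumerate}
\item[(a)] $U^-$, even if $\G$ is a star and $\F=\A$ is shortcut closed;
\item[(b)] the supremum of $U(\bar x)$ over Nash convergent SPC dynamics
on a general graph.
\end{enumerate}
\end{theorem}

Hence, unless $\mathrm{P}=\mathrm{NP}$, no upper bound computable in
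polynomial time is sharp for SPC dynamics on every network.

\section{Conclusion}

One threshold on the mass decides whether the stratified game has a
unique equilibrium. From a given initial state, the steady states of Nash
convergent path correlated dynamics are, up to closure, the equilibria in
a transportation polytope. This gives utility bounds that are sharp for
that class and, on the ICRG, at least as tight as those of \cite{MT2}.

Our approximation scheme for $U^-$ covers only the unreduced graph, and
we have no efficient method for $U^-$ on the ICRG. It would also be
useful to know the exact steady state set of SPC dynamics on trees.

\appendices

\section{Examples and Analysis}\label{app:ex}

\subsection{Uniqueness without a Quasi-Concave Hill}

Take the path $1,2,3$ with $u_i(s)=a_i-s$ and $a=(1,1-\eta,1)$, where
$\eta>0$. It is not a QCH, and $\rho^*=2\eta$. A unit population has a
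unique equilibrium exactly when $\eta\le1/2$.

\subsection{Bounds on Steady State Social Utility}

Take the edges $\{1,2\},\{2,3\},\{3,4\},\{3,5\}$ and
$x^0=(\frac23,\frac13,0,0,0)$. For $H\ge2$ let
\begin{align*}
u_1(s)=u_2(s)&=1-\tfrac32s, & u_3(s)&=-s,\\
u_4(s)&=H+1-s, & u_5(s)&=(1-\tfrac s2)/H .
\end{align*}
Every occupied stratum earns at least $a_3=0$, so its range lies in
$\{1,2\}$. Hence $\K=\{(\frac12,\frac12,0,0,0)\}$ and $U^-=U^+=5/8$ for
every reduction.

The ICRG keeps the arcs $(1,2)$, $(2,3)$, $(3,4)$ and $(3,5)$. In
particular, $(2,3)$ survives because $\theta_2=1$ and $u_2(1)<a_3$. The
equilibria $e_4$ and $e_5$ are therefore redistributions of $x^0$ along
the ICRG. The proof of Theorem~\ref{th:bounds}(e) then gives
$U_{\max}\ge U(e_4)>H$ and $U_{\min}\le U(e_5)<1/H$.

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Results on Unique Nash Equilibrium}
\label{app:unique}

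\subsubsection{Proof of Lemma~\ref{lem:lake}}
Let $y$ be an equilibrium, $y_i>0$ and $\mu=u_i(y_i)$. A neighbor
$k\in\V_\mu$ of $i$ has $u_k(y_k)\le\mu<a_k$, so $y_k>0$. The equilibrium
condition at $k$ then gives $u_k(y_k)=\mu$. This propagates through the
component. Conversely, if the stated property holds, each neighbor $k$ of
$i$ has $u_k(y_k)=\mu$ or $u_k(y_k)\le a_k\le\mu$. \done

\subsubsection{Proof of Theorem~\ref{th:unique}}
By the KKT conditions, the maximizer of $U$ on $\Sx$ is the unique vector
of the form $g(\mu)=(g_i(\mu))_i$ with mass $\rho$. It is an equilibrium.

Let $\rho\ge\rho^*$ and $y\in\NE$, and let $\mu$ be the least value of
$u_i(y_i)$ on the support of $y$. Then $y\le g(\mu)$. If $\G[\V_\mu]$ is
connected, Lemma~\ref{lem:lake} gives $y=g(\mu)$. Otherwise
$\mu\ge\lambda^*$, so $\rho\le\sum_ig_i(\mu)\le\rho^*\le\rho$, and again
$y=g(\mu)$.

Let $0<\rho<\rho^*$. Let $B_1,\dots,B_q$, with $q\ge2$, be the components
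of $\G[\V_{\lambda^*}]$, and put $c_l=\sum_{i\in B_l}g_i(\lambda^*)>0$.
Since $\sum_lc_l=\rho^*$, uncountably many vectors $(t_l)$ satisfy
$0\le t_l\le c_l$ and $\sum_lt_l=\rho$. For each, choose
$\mu_l\ge\lambda^*$ with $\sum_{i\in B_l}g_i(\mu_l)=t_l$. The vector
equal to $g(\mu_l)$ on each $B_l$ and zero elsewhere lies in $\NE$ by
Lemma~\ref{lem:lake}.

Finally, $\rho^*=0$ means that every nonempty $\G[\V_\lambda]$ is
connected. This holds in a QCH, because a quasi-concave path with both
ends in $\V_\lambda$ stays in $\V_\lambda$. Conversely, suppose it holds.
If $a_i$ is not maximal, follow a path in $\{k:a_k\ge a_i\}$ from $i$
until it first meets a larger value. Repeating this gives a nondecreasing
path from $i$ to the set where $a$ is maximal, and that set is connected.
Any two nodes are thus joined by a walk along which $a$ is first
nondecreasing and then nonincreasing. Erasing loops leaves a
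quasi-concave path. \done

\subsection{Proofs of Results on Bounds on Social Utility}
\label{app:bounds}

\subsubsection{Proof of Lemma~\ref{lem:red}}
We use induction on the deletions. Suppose that only arcs of the current
set carry flow, and that $(i,j)$ is deleted next. The set of nodes from
which $i$ can be reached has no inflow. Hence $x_i(t)\le\theta_i$, and
under NRPM also $z_i\le\theta_i$. If $\theta_i=0$, then $\delta_{ij}=0$.
If $u_i(\theta_i)\ge a_j$, then $(i,j)$ is never improving. As it is not
in $\F$, a path correlated dynamics does not use it. Under NRPM,
$\delta_{ij}>0$ would give $u_j(z_j)<a_j\le u_i(z_i)$, contrary to
\eqref{eq:nrpm}. \done

\subsubsection{Proof of Lemma~\ref{lem:mono}}
Let $S=\{i:x_i<v_i\}$. Since $\dot x_i=0$ almost everywhere on
$\{t:x_i(t)=v_i\}$, we have $\frac{d}{dt}\Phi_v(x)=\dot x(S)$ for almost
every $t$. Also $\|x-v\|=\rho+v(\V)-2\Phi_v(x)$. So it suffices to show
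that $\dot x(S)\ge0$.

Let $(k_0,\dots,k_r)$ be an improving path in $\F$ with $k_0\in S$, and
put $\mu=u_{k_0}(v_{k_0})$. Suppose $k_l\in S$ and
$u_{k_l}(v_{k_l})\le\mu$, as is true for $l=0$. Then $v_{k_l}>0$, so
$j=k_{l+1}$ satisfies
\[
u_j(v_j)\le\mu<u_{k_0}(x_{k_0})<u_j(x_j),
\]
and $j\in S$. By induction, an improving path that starts in $S$ ends in
$S$. Thus $\dot x(S)\ge0$.

For NRPM let $S'=\{i:z_i<v_i\}$. If $i\in S'$ and $\delta_{ij}>0$, then
$u_j(z_j)\ge u_i(z_i)>u_i(v_i)\ge u_j(v_j)$, so $j\in S'$. Hence
$z(S')\ge x(S')$ and
\[
\Phi_v(z)=z(S')+v(\V\setminus S')\ge x(S')+v(\V\setminus S')\ge\Phi_v(x).
\]
Now $\Phi_v(z)\le z(S)+v(\V\setminus S)$, while
$\Phi_v(x)=x(S)+v(\V\setminus S)$. Therefore
$\dot x(S)=z(S)-x(S)\ge0$. \done

\subsubsection{Proof of Lemma~\ref{lem:hall}}
Let $\beta_i$ be the maximum, over paths in $\F$ from $i$ to a node
outside $W$, of the least $a_k$ on the path. Let $\beta_i=-\infty$ if
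there is no such path. Put
\[
w_i=\max\{\beta_i,\min_ku_k(\rho)\}\le a_i,\qquad v_i^W=g_i(w_i).
\]
Then $u_i(v^W_i)=w_i$. For $i\notin W$ we have $\beta_i=a_i$, so
$v_i^W=0$. For $(i,j)\in\F$ we have $\beta_i\ge\min\{a_i,\beta_j\}$. If
$v_i^W>0$, then $\beta_i<a_i$, so $\beta_i\ge\beta_j$ and $w_i\ge w_j$.
Thus $v^W$ is a barrier.

A stratum $s\in(0,\rho]$ of node $i$ has its range in $W$ exactly when
$u_i(s)\ge\beta_i$, that is, when $s\le v_i^W$. Hence $\Phi_{v^W}(x)$ is
the total mass of the layers whose range lies in $W$. The supply--demand
theorem \cite{Gale} says that a balanced transportation problem is
feasible if and only if each set $W$ of destinations demands at least the
supply that can be shipped only to $W$. This is \eqref{eq:hall}. The last
claim follows from $y(W)\ge\Phi_{v^W}(y)$. \done

\subsubsection{Proof of Lemma~\ref{lem:move}}
We say that a plan \emph{sends} a layer to $j$ if it assigns positive
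mass from that layer to $j$. Suppose two layers are sent to $j$ and $j'$
respectively, and both nodes lie in both ranges. We may then \emph{swap}
the destinations of small equal amounts and obtain another plan.

\emph{Step 1: the lowest surplus.}
Among the nodes with $x_i>y_i$, choose $i$ to minimize
$\lambda=u_i(x_i)$, and let $B=R_i(\lambda)$. We claim that
$u_k(y_k)>\lambda$ for all $k\in B$. This holds at $i$. If it holds at
$k'$ and fails at a neighbor $k\in\V_\lambda$, then $y_k>0$ and
$u_k(y_k)<u_{k'}(y_{k'})$, which contradicts $y\in\NE$. The claim follows
along paths from $i$.

Each $k\in B$ has $u_k(x_k)\ge\lambda$. If $x_k>y_k$ this follows from
the choice of $i$, and otherwise $u_k(x_k)\ge u_k(y_k)>\lambda$. Let
\[
T=\{k\in B:u_k(x_k)=\lambda\}.
\]
Then $i\in T$. Each $k\in T$ has $x_k>y_k$, and its top layer has range
$R_k(\lambda)\subseteq B$.

\emph{Step 2: some plan sends the top layer of $i$ into $B\setminus T$.}
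Call a plan from $x$ to $y$ \emph{lazy} if it maximizes the total mass
that layers assign to their own nodes. A lazy plan does not send the top
layer of $k\in T$ to another node $k'\in T$. Indeed, since
$x_{k'}>y_{k'}$, some layer of $k'$ is sent to a node $j'\ne k'$. We
would have $j'\in R_{k'}(\lambda)\subseteq R_k(\lambda)$, and a swap
would increase the mass that stays in place.

Take a lazy plan. If it keeps the whole top layer of $i$ at $i$, then it
sends another layer of $i$ elsewhere, because $x_i>y_i$. Swapping between
these two layers gives another lazy plan. So some lazy plan sends the top
layer of $i$ to a node other than $i$, and that node lies in
$B\setminus T$.

\emph{Step 3: an improving path.}
Consider all choices of a plan and a path $(k_0,\dots,k_r)$ in $\F$, with
nodes in $\V_\lambda$, such that $k_0\in T$, $k_r\in B\setminus T$, and
the plan sends the top layer of $k_0$ to $k_r$. Step~2 provides one. Take
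a choice with least $r$. All nodes of the path lie in $B$.

Suppose $k_l\in T$ for some $0<l<r$. The top layer of $k_l$ is sent to
some $j'\in R_{k_l}(\lambda)\subseteq R_{k_0}(\lambda)$, and
$k_r\in R_{k_l}(\lambda)$. After a swap, the top layer of $k_l$ is sent
to $k_r$, contradicting the choice of $r$. Hence
$k_1,\dots,k_r\in B\setminus T$, and the path is improving.

Let $\varepsilon$ be less than the amount that the top layer of $k_0$
sends to $k_r$, and move mass $\varepsilon$ from $k_0$ to $k_r$. Reduce
that entry of the plan by $\varepsilon$ and assign the new strata of
$k_r$ to $k_r$. All other strata keep their ranges, so this is a plan
from the new state to $y$.

\emph{Step 4: the shortcut closed case.}
Here the choice of $r$ forces
$a_{k_l}<\min\{a_{k_{l-1}},a_{k_{l+1}}\}$ for $0<l<r$. This cannot hold
at two consecutive indices, so $r\le2$. If $r=2$, move the mass
$\varepsilon$ along the improving arc $(k_0,k_1)$ only. The new strata of
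$k_1$ earn less than $a_{k_1}<a_{k_2}$, so their ranges contain $k_2$.
Assigning them to $k_2$ again gives a plan to $y$. \done

\subsubsection{Proof of Theorem~\ref{th:set}}
For (a), the trajectory has a limit point $y\in\NE$, which is a barrier.
By Lemmas~\ref{lem:red} and~\ref{lem:mono}, $\|x(t)-y\|$ is
nonincreasing, so $x(t)\to y$. The same lemmas give
$\Phi_v(y)\ge\Phi_v(x^0)$ for all barriers $v$. Thus $y\in\K$ by
Lemma~\ref{lem:hall}.

For (b), let $\Pi$ be the set of paths in $\F$ with at least one arc. For
(c), let $\Pi$ be the set of arcs of $\F$. To a path
$\pi=(k_0,\dots,k_r)$ associate the rate
\[
q_\pi(x)=\prod_{l=1}^{r}x_{k_{l-1}}
\big[u_{k_l}(x_{k_l})-u_{k_0}(x_{k_0})\big]_+
\]
and the field $X_\pi=q_\pi\,(e_{k_r}-e_{k_0})$, which arises from the
flow $q_\pi$ on each arc of $\pi$. Let $X_0=\sum_{(i,j)\in\A}X_{(i,j)}$.
These fields are Lipschitz on $\Sx$, leave it invariant, take no flow out
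of empty nodes, and vanish on $\NE$. Moreover $\nabla U\cdot X_\pi\ge0$,
and
\[
\nabla U\cdot X_0=\sum_{(i,j)\in\A}x_i[u_j(x_j)-u_i(x_i)]_+^2
\]
is positive outside $\NE$. By LaSalle's principle, every dynamics
\begin{equation}\label{eq:family}
\dot x=\kappa X_0(x)+\sum_{\pi\in\Pi}b_\pi(x)X_\pi(x)
\end{equation}
with $\kappa>0$ and Lipschitz $b_\pi\ge0$ is Nash convergent. It is path
correlated, and it is SPC if $\Pi$ consists of arcs.

Let $\Orb$ be the closure of the set of states obtained from $x^0$ by
following finitely many fields $X_\pi$, $\pi\in\Pi$, each for a finite
time. It is compact and, by continuity, forward invariant under each of
these fields.

\emph{Step 1: small moves stay in $\Orb$.}
Let $x\in\Orb$ and let $\pi\in\Pi$ be improving at $x$. Then $\pi$ and
its initial segments are improving near $x$. Using the initial segments
in order of length, move a small mass $\eta$ from $k_0$ to each interior
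node of $\pi$. Then move a small mass $\varepsilon$ along $\pi$. In each
stage the rate is bounded away from zero, so the time needed is finite.
Letting $\eta\to0$ gives $x+\varepsilon(e_{k_r}-e_{k_0})\in\Orb$.

\emph{Step 2: $\K\subseteq\Orb$.}
Let $y\in\K$. The set $Z=\{x\in\Orb:y\in\Pol(x)\}$ contains $x^0$, and it
is compact by \eqref{eq:hall}. Let $x$ maximize $U$ on $Z$. If $x\ne y$,
then Lemma~\ref{lem:move} and Step~1 give a small move along an improving
path that stays in $Z$. This move increases $U$, which is impossible.
Hence $y=x\in\Orb$.

\emph{Step 3: each $y\in\Orb\cap\NE$ is a limit of steady states of
\eqref{eq:family}.}
If $x^0\in\NE$, then $\Orb=\{x^0\}$ and the claim is clear. Otherwise fix
$\eta>0$. There are piecewise constant controls $\gamma_\pi\ge0$ on some
$[0,t_1]$ for which the solution of
\[
\dot\xi=\kappa X_0(\xi)+\sum_{\pi\in\Pi}\gamma_\pi(t)X_\pi(\xi),
\qquad \xi(0)=x^0,
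\]
with $\kappa=0$ satisfies $\|\xi(t_1)-y\|<\eta$. By Gr\"onwall's
inequality, this persists if we take a small $\kappa>0$ and replace each
$\gamma_\pi$ by a smooth nonnegative function, close to it in $L^1$, with
compact support in $(0,t_1)$.

By uniqueness of solutions, $\xi$ never meets $\NE$. So $U(\xi(t))$ has a
positive continuous derivative, and hence a $C^1$ inverse $\tau$ on
$J=[U(x^0),U(\xi(t_1))]$. Put $b_\pi(x)=\gamma_\pi(\tau(U(x)))$ if
$U(x)\in J$, and $b_\pi(x)=0$ otherwise. These functions are Lipschitz,
and $\xi$ solves the autonomous system \eqref{eq:family} on $[0,t_1]$. By
Lemmas~\ref{lem:red} and~\ref{lem:mono}, its distance from $y$ stays
below $\eta$ afterwards. Steps~2 and~3 prove (b) and (c). \done

\subsubsection{Proof of Theorem~\ref{th:bounds}}
Part (a) follows from Theorem~\ref{th:set}(a).

(b) Given a value in $(U^-,U^+)$, choose two dynamics of the form
\eqref{eq:family} whose steady state utilities lie on either side of it.
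Their convex combinations have the same form. The steady state is
continuous in the combination parameter. Indeed, if one trajectory is
within $\eta$ of its limit $y$ at some time, then so are the trajectories
for nearby parameters, and by Lemma~\ref{lem:mono} they remain so. The
intermediate value theorem completes the argument.

(c) Let $y$ maximize $U$ on $\Pol(x^0)$. We must show that $y\in\NE$. A
plan for $y$ sends a layer of $k$ only to nodes $j$ with
$u_j(y_j)\ge u_k(y_k)$, since otherwise keeping a little of it at $k$
would increase $U$.

Let $v$ be a barrier and $S=\{k:y_k<v_k\}$. Consider a stratum
$s\le\min\{x_k^0,v_k\}$ of a node $k\in S$. The paths that define its
range lie in $\V_\mu$, where $\mu=u_k(v_k)$. By induction along such a
path, each of its nodes $j$ has $u_j(v_j)\le\mu<a_j$ and hence $v_j>0$.
Any destination $j$ of the layer containing this stratum therefore has
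\[
u_j(y_j)\ge u_k(y_k)>\mu\ge u_j(v_j),
\]
so $j\in S$. Thus $y(S)\ge\sum_{k\in S}\min\{x_k^0,v_k\}$, which gives
$\Phi_v(y)\ge\Phi_v(x^0)$.

Suppose an arc $(i,j)\in\F$ were improving at $y$. The trajectory of
$X_{(i,j)}$ from $y$ would preserve all these inequalities by
Lemma~\ref{lem:mono}. It would then stay in $\Pol(x^0)$ by
Lemma~\ref{lem:hall} while increasing $U$, which is impossible. No
deleted arc $(i,j)$ is improving either, because $y_i\le\theta_i$ and
deletions never increase $\theta_i$. Hence $y\in\NE$.

(d) Let $y\in\NE$ be nearest to $x^0$. By Lemma~\ref{lem:mono} and
Theorem~\ref{th:set}(b), all of $\K$ lies within $\|x^0-y\|$ of $y$. The
claim follows since $U$ is $L$-Lipschitz on $\Sx$.

(e) Let $y\in\NE$ be any redistribution of $x^0$ along paths of the ICRG.
Every point of $\K$ is of this kind. Clearly $U(y)\le U_{\max}$ and
$y\le\theta$. The masses that $y$ gives to the pieces form a
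redistribution along the quotient graph. On each piece, $y$ is an
equilibrium of a QCH. By Theorem~\ref{th:unique} it has the form $g(\mu)$
there and has the largest utility for its mass. This is also true on a
piece of mass zero.

If $i$ is marked because of the arc $(i,j)$, then $\theta_j>0$ and
$(j,i)$ was deleted, so $u_j(y_j)\ge u_j(\theta_j)\ge a_i$. As $y$ is an
equilibrium, $y_i=0$. Therefore $\mu\ge\hat a$ on any piece with marked
nodes, and its cap holds. So $y$ gives a feasible point of the lower
bound program with value $U(y)$, and $U_{\min}\le U(y)$. \done

\subsubsection{Proof of Lemma~\ref{lem:tree}}
If $m_B\le t<d_B$, then $\sum_Cm_C\le m_B\le t<\sum_Cc_C$. So
\eqref{eq:box} is feasible, and the sets are nonempty by induction.

For $\F=\A$ every range is a hill. A stratum of a node of $B\ne\V$ has
its range in $B$ exactly when it earns at least $\sigma_B$. These strata
have total mass $m_B$. The maximal hills inside a set $W$ are disjoint,
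and each range inside $W$ lies in one of them. Hence \eqref{eq:hall}
reduces to $y(B)\ge m_B$ for all hills $B$. It now suffices to show, by
induction on the tree, that $\K_B(t)$ is the set of equilibria $y$ of
$\G[B]$ of mass $t$ with $y(B')\ge m_{B'}$ for all hills $B'\subseteq B$.

Note that $d_B=\sum_{i\in B}g_i(\alpha_B)$. By Lemma~\ref{lem:lake}, an
equilibrium of $\G[B]$ either equals $g(\mu)$ with $\mu<\alpha_B$, and
has mass above $d_B$, or satisfies $y\le g(\alpha_B)$.

If $t\ge d_B$, the only equilibrium is thus $g(\mu)$ with
$\mu\le\alpha_B$. It gives each hill $B'\subsetneq B$ a mass of at least
$c_{B'}\ge m_{B'}$, since $\sigma_{B'}\ge\alpha_B$.

If $t<d_B$, the equilibria are exactly the vectors $y\le g(\alpha_B)$ of
mass $t$ that restrict to equilibria on the children. By
Lemma~\ref{lem:lake}, an equilibrium on a child $C$ is at most
$g(\alpha_B)$ exactly when its mass is at most $c_C$. The induction
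hypothesis now gives the claim. \done

\subsubsection{Proof of Theorem~\ref{th:compute}}
(a) By Theorem~\ref{th:bounds}(c) and strict concavity, $U^+$ is attained
at only one point of $\K$. So $U^-=U^+$ if and only if $\K$ is a
singleton. By Lemma~\ref{lem:tree}, this is what the test checks. The
criterion for \eqref{eq:box} follows from $\sum_Cm_C\le t<\sum_Cc_C$.

(b) Let $h_B(t)$ be the least utility on $\K_B(t)$, for
$m_B\le t\le\min\{c_B,\rho\}$. Then $U^-=h_\V(\rho)$. For $t\ge d_B$ we
have $h_B(t)=f_B(t)$. For $t\le d_B$, we obtain $h_B(t)$ by combining the
functions $h_C$ with the operation
\[
(h\oplus h')(t)=\min_s\{h(s)+h'(t-s)\},\qquad t\le\rho .
\]
The two formulas agree at $t=d_B$. This operation preserves the property
of being $L$-Lipschitz on an interval, because a splitting of $t$ can be
changed into one of $t'$ by a total change of $|t-t'|$. For the same
reason $f_B$ is $L$-Lipschitz. So all the functions that occur are
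$L$-Lipschitz.

Let $\eta=\varepsilon/(4nL)$. Working up the tree, tabulate each $h_B$,
and the result of each of the fewer than $n$ binary operations, on a grid
of mesh at most $\eta$ that includes the ends of its domain. Read a table
at the nearest grid point. Perform each minimization on such a grid in
the feasible interval for $s$.

Reading a table adds an error of at most $L\eta/2$. A minimization adds
at most $L\eta$ to the sum of the errors of its two arguments. Each table
is an input to at most one other, so the final error is at most
$2nL\eta=\varepsilon/2$. We output the computed value minus
$\varepsilon/2$. There are at most $2n$ tables with $O(\rho/\eta)$
entries each. An entry costs $O(\rho/\eta)$ operations or one evaluation
of some $f_B$. \done

\subsubsection{Proof of Theorem~\ref{th:hard}}
We reduce from subset sum and set cover, both NP-complete \cite{Karp}.
Masses can be rescaled to $\rho=1$ in both constructions.

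(a) We use the standard concave quadratic encoding of subset sum
\cite{Sah}. Given positive integers $c_1,\dots,c_q$ and $\rho<\sum_lc_l$,
take a star with $u_0(s)=-s$ at the center and $u_l(s)=1-s/c_l$ at leaf
$l$. It is shortcut closed. Let $x^0=\rho e_0$. By Lemma~\ref{lem:tree},
$\K$ consists of all $y\in\Sx$ with $y_0=0$ and $y_l\le c_l$. On this set
\[
U(y)=\frac\rho2+\sum_{l=1}^q\frac{y_l(c_l-y_l)}{2c_l}.
\]
So $U^-\le\rho/2$ if and only if some of the $c_l$ sum to $\rho$.

(b) Let the sets $Q_1,\dots,Q_q$ cover $N$ elements, let $1\le k\le q$,
and put $H=k+2$. Create the following nodes:
\begin{itemize}
\item a source with $u(s)=-1-s$, holding all of the initial mass
$\rho=k+\frac12$;
\item for each set, a node $j$ with $u(s)=1-s$, adjacent to the source;
\item for each element, a node $\omega$ with $u(s)=4NH(1-2Ns)$, whose
cumulative payoff has maximum $H$ at $s=1/(2N)$;
\item for each pair $\omega\in Q_j$, a link node with $u(s)=-s$, adjacent
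to $j$ and to $\omega$.
\end{itemize}
We take $\F=\A$.

Suppose that no $k$ sets cover all elements, and consider a Nash
convergent SPC dynamics. For a set node $j$, the vector $e_j$ is a
barrier. So once $x_j$ reaches $1$ it stays at least $1$, and at most $k$
set nodes ever reach $1$. Some element $\omega$ lies in none of those
sets. Every set node $j$ with $\omega\in Q_j$ always has $u_j(x_j)>0$, so
it sends nothing to a link node. Thus $\omega$ and its link nodes stay
empty, and
\[
U(\bar x)\le(N-1)H+\rho=NH-\tfrac32 .
\]

Now suppose that $k$ sets cover all elements. Let $y$ put mass $1$ on
each of their nodes and $1/(2N)$ on each element node. Then $y\in\NE$ and
$U(y)=NH+k/2$. We show that $y\in\Orb$, with $\Pi=\A$.

Assign each element to a chosen set that contains it, and let $n_j$
elements be assigned to $Q_j$. Move mass $1+n_j/(2N)\le\frac32$ from the
source to each chosen node $j$. These arcs are improving while the source
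is nonempty, so the resulting state lies in the closed set $\Orb$. Next
take each element $\omega$ in turn, with its assigned set $Q_j$. While
$x_j>1$ and $x_\omega<1/(2N)$, a small mass can be moved from $j$ to the
empty link node and then on to $\omega$, along improving arcs. Since
$\Orb$ is closed, the transfer can be completed up to
$x_\omega=1/(2N)$. Hence $y\in\Orb$.

By Step~3 in the proof of Theorem~\ref{th:set}, the supremum of
$U(\bar x)$ over Nash convergent SPC dynamics is at least $U(y)>NH$.
Comparing this supremum with $NH$ therefore decides set cover. \done

\end{document}
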